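# The Attainable Tail Orders of Gaussian Factor Copulas for Multivariate Spatial Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many non-Gaussian spatial copulas are built by transforming Gaussian processes together with factors shared by all locations. Their joint tails have so far been computed one family at a time. We determine what the whole class can produce. Let $\kappa(\rho)$ be the tail order, the reciprocal of the Ledford–Tawn coefficient, of a variable measured at two locations with Gaussian correlation $\rho\in[0,1)$. A function $\kappa$ arises from some transformation and some factors if and only if it is nonincreasing, takes values in $[1,2]$, and $(1+\rho)\kappa(\rho)$ is concave. Finitely many Gaussian processes suffice if and only if this product is also nondecreasing, and then one process and two exponential factors are enough. The result rests on a new dimension-free inequality: for every nonnegative $f$ and standard normal vectors $X,Y$ with correlation $\rho$, the function $(1+\rho)\log \mathrm E\{f(X)f(Y)\}$ is convex on $[0,1]$. For two different variables, we characterize the cross-tail orders of models with finitely many Gaussian processes. We also prove a sharp comparison between any two correlations that holds for all models in the class.

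**Some key words:** Factor copula; Gaussian noise stability; Realization problem; Spatial extremes; Tail order.

**Short title:** Attainable Tail Orders of Gaussian Factor Copulas

## 1 Introduction

A model for spatial extremes must describe how the probability of simultaneous large values decays with distance. Let $\{Z_1(\boldsymbol s),\ldots,Z_p(\boldsymbol s)\}^\top$, $\boldsymbol s\in\mathbb R^d$, be a Gaussian process with standard normal margins. Two measurements with correlation $\rho$ both exceed their upper $q$-quantiles with probability $q^{2/(1+\rho)+o(1)}$ as $q\to0$ (Ledford and Tawn, 1996). The exponent is called the tail order (Hua and Joe, 2011). Once the correlation function has been fitted to the bulk of the data, a Gaussian model leaves no freedom in the tails.

A common remedy is to combine the Gaussian process with factors that do not depend on the location. Krupskii et al. (2018) used an additive factor, and Opitz (2016) and Huser et al. (2017) used a random scale. Further constructions appear in Huser and Wadsworth (2019) and Dell'Oro et al. (2026). For multivariate data, Krupskii and Genton (2019) added exponential factors to each variable and derived the resulting cross-tail dependence. They closed by proposing the general model
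$$W_i(\boldsymbol s)=f_i\{Z_i(\boldsymbol s),\mathcal E_0,\mathcal E_i\}\qquad(i=1,\ldots,p),\tag{1}$$
with arbitrary functions and factor distributions, and left its dependence properties for future work.

These papers, like the general study of random scale constructions by Engelke et al. (2019), start from a model and compute its tails. The converse question is which tails are possible. For correlation functions, such questions are answered by the theorems of Bochner and of Schoenberg (1942). Realization problems have also been studied for tail dependence coefficients (Strokorb et al., 2015; Fiebig et al., 2017) and for indicator variograms (Emery et al., 2026). We know of no corresponding result for the tail orders of (1).

Classical Gaussian analysis gives some necessary conditions. Mehler's expansion shows that the tail order within one variable is concave in $\log\rho$. Hypercontractivity and its reverse form (Nelson, 1973; Borell, 1982) compare a correlation $\rho$ with correlation zero. These conditions turn out not to be sufficient.

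Here we solve the realization problem for the pairwise tail order in (1), both within one variable at nonnegative correlations and between two variables. Within one variable we also allow infinitely many Gaussian processes, which covers widely used max-stable and inverted max-stable models. The missing condition is that the ratio of the tail order to the Gaussian tail order is concave in $\rho$. It holds at every level $q$, not only in the limit, and it follows from a convexity property of Gaussian noise stability that appears to be new.

Section 2 defines the class of models. Sections 3 and 4 treat dependence within one variable and between two variables. Section 5 applies the results to published models, and Section 6 states what remains open. All proofs are in the Appendix.

## 2 The model

Take $k\in\{1,2,\ldots,\infty\}$ independent copies of the $p$-variate Gaussian process, and collect their $i$-th components in $\mathbf Z_i(\boldsymbol s)\in\mathbb R^k$. Let $\mathcal E$ be an arbitrary random element, independent of these processes, that contains all the factors. A *Gaussian factor model of rank $k$* is
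$$W_i(\boldsymbol s)=f_i\{\mathbf Z_i(\boldsymbol s),\mathcal E\}\qquad(i=1,\ldots,p).\tag{2}$$
We assume only that $f_i$ is measurable and that $W_i(\boldsymbol s)$ has a continuous distribution function $F_i$. The functions $f_i$ and the law of $\mathcal E$ are fixed, while the cross-correlation function is a free parameter.

Model (1) and all Gaussian location-scale mixtures have rank one. Chi-squared processes have finite rank. The max-stable process of Schlather (2002), its inverted version (Wadsworth and Tawn, 2012) and the max-infinitely divisible processes of Huser et al. (2021) have the form (2) with $k=\infty$ and a Poisson process as $\mathcal E$.

Put $U_i(\boldsymbol s)=F_i\{W_i(\boldsymbol s)\}$. The law of $\{U_i(\boldsymbol s_1),U_j(\boldsymbol s_2)\}$ depends on the locations only through $\rho=\mathrm{cor}\{Z_i(\boldsymbol s_1),Z_j(\boldsymbol s_2)\}$. For $0<q<1$, let
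$$\bar C_{ij}(q;\rho)=\Pr\{U_i(\boldsymbol s_1)>1-q,\ U_j(\boldsymbol s_2)>1-q\},\qquad \lambda_{ij}(q;\rho)=\bar C_{ij}(q;\rho)/q.$$
When the limits exist, the upper tail dependence coefficient and the upper tail order are
$$\lambda_{ij}(\rho)=\lim_{q\to0}\lambda_{ij}(q;\rho),\qquad \kappa_{ij}(\rho)=\lim_{q\to0}\frac{\log\bar C_{ij}(q;\rho)}{\log q}.$$
We use this logarithmic definition throughout. It gives $\kappa=1/\eta$ whenever the coefficient $\eta$ of Ledford and Tawn (1996) exists. Results for lower tails follow on replacing $f_i$ by $-f_i$.

The natural scale for the correlation is
$$\tau=\tau(\rho)=\frac{1-\rho}{1+\rho},$$
on which the Gaussian tail order is $1+\tau$. Multiplication by $1+\rho$ preserves order and maps the affine functions of $\tau$ onto the affine functions of $\rho$. Hence a function $g$ is convex in $\tau$ if and only if $(1+\rho)g$ is convex in $\rho$.

Finally, let $\gamma$ be the standard normal distribution on $\mathbb R^k$, and let $\|\cdot\|$ be the norm of $L^2(\gamma)$. We write
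$$S_\rho(f,g)=\mathrm E\{f(X)g(Y)\},$$
where the coordinate pairs of $(X,Y)$ are independent standard bivariate normal vectors with correlation $\rho$.

## 3 Dependence within one variable

### 3.1 A convexity property at every level

The main tool is the following inequality.

**Proposition 1.** *Let $k\le\infty$, and let $f\in L^2(\gamma)$ be nonnegative with $\|f\|>0$. Then $\log S_\rho(f,f)$ is a convex function of $\tau\in[0,1]$. Equivalently, $(1+\rho)\log S_\rho(f,f)$ is a convex function of $\rho\in[0,1]$.*

Appendix A.1 contains the proof.

*Remark 1.* Mehler's expansion writes $S_\rho(f,f)$ as a power series in $\rho$ with nonnegative coefficients. This gives the weaker property of log-convexity in $\log\rho$, for $f$ of any sign. Proposition 1 needs $f\ge0$: it fails for $f(x)=x$, where $S_\rho=\rho$.

Conditioning on the factors transfers the inequality to every model.

**Theorem 1.** *In any model (2), and for every $q\in(0,1)$, the function $\log\lambda_{ii}(q;\rho)$ is convex and nonincreasing in $\tau\in[0,1]$, and $q\le\lambda_{ii}(q;\rho)\le1$ on this range.*

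This is proved in Appendix A.3.

### 3.2 The attainable tail orders

Our main result says that Theorem 1 accounts for every restriction on the tail order.

**Theorem 2.** *Let $\kappa$ be a real function on $[0,1)$.*

*(a) There is a model (2) with $\kappa_{ii}=\kappa$ on $[0,1)$ if and only if*
$$1\le\kappa\le2,\qquad \kappa\text{ is nonincreasing},\qquad (1+\rho)\kappa(\rho)\text{ is concave}.\tag{3}$$

*(b) The model can be chosen of finite rank if and only if (3) holds and $(1+\rho)\kappa(\rho)$ is nondecreasing. It can then be chosen of the form (1), with two independent unit exponential factors.*

*(c) The model can be chosen of rank one, with $f_i$ nondecreasing in its Gaussian argument, if and only if (3) holds and $(1+\rho)\kappa(\rho)\le2$.*

The proof, in Appendix A.4, constructs the models explicitly.

*Remark 2.* The usual integral representation of concave functions turns (a) into a theorem of Schoenberg type. The attainable tail orders are exactly
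$$\kappa(\rho)=1+\int_{[0,1]}\min(\tau/u,1)\,G(\mathrm du),$$
where $G$ is a nonnegative measure of mass at most one and $\tau/0=\infty$. Those in (c) are exactly
$$\kappa(\rho)=\int_{[0,1]}\min(1+u,1+\tau)\,G(\mathrm du),\tag{4}$$
where $G$ is a probability measure.

*Remark 3.* The two tails and the bulk can be chosen separately. The processes constructed in Appendix A.4 are positive. Take two of them, $W$ and $W'$, and any model $U$ on the uniform scale. Let a further factor select $1+W$, $-W'$ or $U$ with probabilities $\epsilon$, $\epsilon$ and $1-2\epsilon$. The resulting upper and lower tail orders are the upper tail orders of $W$ and $W'$, and the copula tends to that of $U$ as $\epsilon\to0$.

*Remark 4.* If $\lambda_{ii}(\rho)$ exists and is positive on $[0,1)$, Theorem 1 shows that its logarithm is convex and nonincreasing in $\tau$. Up to positive multiples and pointwise limits, there is no other restriction on this nonpositive function. Indeed, let $\mathcal E'$ be a new exponential factor. The process $\mathcal E'\,\mathrm{sign}\{U_i(\boldsymbol s)-1+q\}$ has tail dependence coefficient $\lambda_{ii}(q;\rho)$. As $q\to0$, the ratio $\log\lambda_{ii}(q;\rho)/\log q$ tends to $\kappa_{ii}(\rho)-1$, and Theorem 2(a) applies.

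## 4 Dependence between two variables

### 4.1 A sharp comparison of two correlations

Cross-dependence need not increase with $\rho$, and negative correlations are common. A universal bound nevertheless holds. For $\rho_1,\rho_2\in(-1,1)$, let
$$\theta=\min\left\{\frac{\tau(\rho_1)}{\tau(\rho_2)},\frac{\tau(\rho_2)}{\tau(\rho_1)}\right\}=\exp\left(-2\,|\mathrm{artanh}\,\rho_1-\mathrm{artanh}\,\rho_2|\right).$$

**Proposition 2.** *For $k\le\infty$ and nonnegative $f,g\in L^2(\gamma)$,*
$$S_{\rho_2}(f,g)\le S_{\rho_1}(f,g)^{\theta}\,(\|f\|\,\|g\|)^{1-\theta}.$$

**Theorem 3.** *In any model (2), for all $i,j$, all $q\in(0,1)$ and all $\rho_1,\rho_2\in(-1,1)$,*
$$\lambda_{ij}(q;\rho_2)\le\lambda_{ij}(q;\rho_1)^{\theta}.\tag{5}$$
*For no pair $\rho_1,\rho_2$ can $\theta$ be replaced by a larger exponent.*

These results are proved in Appendices A.2 and A.3.

*Remark 5.* When one of the correlations is zero, Proposition 2 follows from the inequalities of Nelson (1973) and Borell (1982). The new case is that of two nonzero correlations. Our proof follows the entropic interpolation method of Conforti (2019) and the energy-transport inequality of Conforti and Tamanini (2021). The added step, which gives the optimal exponent, is an application of Chebyshev's integral inequality.

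*Remark 6.* In Proposition 1 of Krupskii and Genton (2019), the presence of cross-tail dependence is decided by the factor loadings, whatever the correlation. By (5), every model (2) behaves in this way: $\lambda_{ij}(q;\rho)$ tends to zero either for all $\rho\in(-1,1)$ or for none. For the practical consequences of this limitation, see Hazra et al. (2021).

### 4.2 The attainable cross-tail orders

For $x,y\in\mathbb R^k$, let $Q_\rho(x,y)=(|x|^2-2\rho\,x^\top y+|y|^2)/(1-\rho^2)$.

**Theorem 4.** *Let $k<\infty$. A real function $\kappa$ on $(-1,1)$ is the cross-tail order $\kappa_{12}$ of a model of rank $k$ if and only if*
$$\kappa(\rho)=\inf_{(x,y,c)\in\mathcal A}\{c+Q_\rho(x,y)\}\tag{6}$$
*for a nonempty set $\mathcal A\subset\mathbb R^k\times\mathbb R^k\times[0,\infty)$ on which $c+\min(|x|^2,|y|^2)\ge1$.*

Appendix A.5 contains the proof.

*Remark 7.* Only the lengths and inner product of $x$ and $y$ enter (6), so rank two produces every cross-tail order of finite rank. In contrast to Theorem 2(b), rank one does not. An orthonormal pair with $c=0$ gives $\kappa(\rho)=2/(1-\rho^2)$. Suppose this function had a representation (6) with $k=1$. Multiplying by $1-\rho^2$ and letting $\rho\to\pm1$ gives $(|x|-|y|)^2\ge2$ on $\mathcal A$. Then $\max(x^2,y^2)\ge2$, so $c+x^2+y^2\ge3$, which contradicts $\kappa(0)=2$.

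## 5 Application to published models

Table 1 lists known tail orders on the scale $\tau$. They were derived by separate calculations, and Theorem 2 explains why all are concave.

**Table 1.** Upper tail orders within one variable, for $0\le\rho<1$.

| Model | Tail order |
|---|---|
| Additive exponential factor (Krupskii et al., 2018) | $1$ |
| Gaussian copula | $1+\tau$ |
| Random scale with Weibull index $\beta>0$ (Huser et al., 2017) | $(1+\tau)^{\beta/(\beta+2)}$ |
| Laplace process plus an exponential factor of rate $\delta>1$ (Dell'Oro et al., 2026) | $\min(\delta,1+\tau)$ |
| Inverted Schlather process (Wadsworth and Tawn, 2012) | $1+\{\tau/(1+\tau)\}^{1/2}$ |

The curves in the fourth row also arise in Huser and Wadsworth (2019). By (4), their averages are precisely the tail orders of the monotone models of rank one. In the last row, $(1+\rho)\kappa(\rho)$ decreases near $\rho=1$. No transformation of finitely many Gaussian processes can therefore reproduce that curve, whatever factors are used.

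Theorem 2 also decides whether a proposed curve is attainable. Consider $\kappa(\rho)=2/(1+\rho^\alpha)$ with $\alpha>0$, that is, $2\eta-1=\rho^\alpha$. With $\rho=e^{-t}$, its derivative in $\tau$ is $\alpha\cosh^2(t/2)/\cosh^2(\alpha t/2)$. The curve is thus attainable if and only if $\alpha\ge1$. This includes non-integer values, for which $\rho^\alpha$ need not be a valid correlation function.

Next consider $\kappa(\rho)=\min\{2,1+\log(1/\rho)\}$. Under an exponential correlation function, this tail order grows linearly with distance until it reaches the value for independence. It is concave in $\log\rho$, and it satisfies the hypercontractive bounds $\tau\{\kappa(0)-1\}\le\kappa(\rho)-1\le\{\kappa(0)-1\}/\tau$. Yet no model (2) attains it, because $\log(1/\rho)=2\,\mathrm{artanh}\,\tau$ is strictly convex in $\tau$.

## 6 Conclusion

We have characterized the tail orders within one variable, and the cross-tail orders, of the general model proposed by Krupskii and Genton (2019). The first characterization extends to infinitely many Gaussian processes. Apart from the evident bounds and monotonicity, its only condition is concavity of $(1+\rho)\kappa(\rho)$.

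Two problems remain open. For cross-tail orders of infinite rank, Theorem 3 gives the optimal exponent for any two correlations but does not describe the whole curve. The same gap remains for a single variable at negative correlations. We have also treated one pair of measurements at a time, and have not characterized the full matrix $\{\kappa_{ij}\}$ or the tail orders at three or more locations.

## Appendix

### A.1 Proof of Proposition 1

We must show that
$$S_{\rho_2}(f,f)\le S_{\rho_1}(f,f)^{\omega}\,S_{\rho_3}(f,f)^{1-\omega}\tag{7}$$
whenever $\rho_1,\rho_2,\rho_3\in[0,1]$, $0<\omega<1$ and $\tau(\rho_2)=\omega\tau(\rho_1)+(1-\omega)\tau(\rho_3)$.

Since $|S_\rho(f,g)|\le\|f\|\|g\|$, both sides are continuous in $L^2(\gamma)$. Every nonnegative element of this space is a limit of functions $\epsilon+\varphi$, where $\epsilon>0$ and $\varphi\ge0$ is a smooth, compactly supported function of finitely many coordinates. We may therefore assume that $k<\infty$ and that $f$ has this form.

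Let $P_t$ be the Ornstein–Uhlenbeck semigroup,
$$P_tf(x)=\int f\{e^{-t}x+(1-e^{-2t})^{1/2}y\}\,\gamma(\mathrm dy),$$
with generator $\mathcal L=\Delta-x^\top\nabla$. It is symmetric in $L^2(\gamma)$, and we use the standard identities (Bakry et al., 2014)
$$\int f\,\mathcal Lg\,\mathrm d\gamma=-\int\nabla f^\top\nabla g\,\mathrm d\gamma,\qquad \nabla P_tf=e^{-t}P_t\nabla f,$$
$$\tfrac12\mathcal L|\nabla V|^2=\nabla V^\top\nabla\mathcal LV+|\nabla^2V|^2+|\nabla V|^2.\tag{8}$$
For a matrix, $|\cdot|$ is the Frobenius norm. The functions $P_tf$ are bounded away from zero, and they and their derivatives are bounded uniformly in $t$. This justifies all differentiations and integrations by parts below.

Put $\rho=e^{-t}$ with $t>0$, so that $\tau=\tanh(t/2)$. Let $S(t)=S_\rho(f,f)=\int fP_tf\,\mathrm d\gamma$ and $h=P_{t/2}f$. Then
$$S=\int h^2\,\mathrm d\gamma,\qquad S'=\int h\,\mathcal Lh\,\mathrm d\gamma,\qquad S''=\int(\mathcal Lh)^2\,\mathrm d\gamma.$$
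Fix $t$, and let $\nu$ be the probability measure $h^2\gamma/S$. Define
$$V=\log h,\qquad v=\nabla V,\qquad H=\nabla^2V,\qquad R=\mathcal Lh/h=\mathcal LV+|v|^2,$$
and put $m_1=\mathrm E_\nu|v|^2$ and $m_2=\mathrm E_\nu|H|^2$. We have
$$(\log S)'=-m_1,\qquad(\log S)''=\mathrm{var}_\nu(R).\tag{9}$$

We bound this variance from below by comparing $R$ with $D=R+|v|^2$. For smooth $\varphi$ whose derivatives grow at most polynomially, integration by parts gives
$$\mathrm E_\nu(\mathcal L\varphi+2v^\top\nabla\varphi)=0,\qquad \mathrm E_\nu(\varphi D)=-\mathrm E_\nu(v^\top\nabla\varphi).\tag{10}$$
In particular, $\mathrm E_\nu D=0$. By (8),
$$-v^\top\nabla R=|v|^2+|H|^2-\tfrac12\left(\mathcal L|v|^2+2v^\top\nabla|v|^2\right),$$
so the two identities in (10) yield
$$\mathrm E_\nu(RD)=m_1+m_2.\tag{11}$$
Taking $\varphi=|v|^2$ in the second identity, we also obtain
$$\mathrm E_\nu D^2=\mathrm E_\nu(RD)+\mathrm E_\nu(|v|^2D)=m_1+m_2-2\,\mathrm E_\nu(v^\top Hv).$$

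We now use the well-known semi-log-convexity of $P_tf$ for nonnegative $f$; see, for example, Eldan and Lee (2018). Up to a constant,
$$h(x)\exp\left\{\frac{\rho|x|^2}{2(1-\rho)}\right\}=\int f(y)\exp\left\{\frac{2\rho^{1/2}x^\top y-|y|^2}{2(1-\rho)}\right\}\mathrm dy.$$
The right side is a Laplace transform of a positive measure and is therefore log-convex in $x$. Thus $v^\top Hv\ge-\rho|v|^2/(1-\rho)$. Since $1+2\rho/(1-\rho)=1/\tau$,
$$\mathrm E_\nu D^2\le m_1/\tau+m_2.\tag{12}$$

Expanding $\mathrm{var}_\nu(R-\tau D)\ge0$ and using (11) and (12), we find
$$\mathrm{var}_\nu(R)\ge2\tau(m_1+m_2)-\tau^2(m_1/\tau+m_2)=\tau m_1+\tau(2-\tau)m_2\ge\tau m_1.$$
As a function of $t$, $\tau$ satisfies $\tau''=-\tau\tau'$. The chain rule and (9) now give
$$(\tau')^2\,\frac{\mathrm d^2\log S}{\mathrm d\tau^2}=(\log S)''+\tau(\log S)'=\mathrm{var}_\nu(R)-\tau m_1\ge0.$$
This proves convexity for $0<\tau<1$. The endpoints follow by continuity. $\square$

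### A.2 Proof of Proposition 2

As in Appendix A.1, assume that $k<\infty$ and that $f$ and $g$ have the form $\epsilon+\varphi$. First let $\rho=e^{-t}\in(0,1)$. Put $S=S_\rho(f,g)$ and $\psi=\log(\|f\|\|g\|/S)\ge0$. We show that
$$|\psi'(t)|\sinh t\le\psi(t).\tag{13}$$

For $0\le r\le t$, let $f_r=P_rf$ and $g_r=P_{t-r}g$, so that $\int f_rg_r\,\mathrm d\gamma=S$. Define
$$a(r)=\frac1S\int f_r\frac{|\nabla g_r|^2}{g_r}\,\mathrm d\gamma,\qquad b(r)=\frac1S\int g_r\frac{|\nabla f_r|^2}{f_r}\,\mathrm d\gamma.$$
For every $r$ we have $\psi'(t)=S^{-1}\int\nabla f_r^\top\nabla g_r\,\mathrm d\gamma$. The Cauchy–Schwarz inequality gives
$$\psi'(t)^2\le a(r)b(r).\tag{14}$$

Next,
$$\frac{\mathrm d}{\mathrm dr}\int f_rg_r\log g_r\,\mathrm d\gamma=\int f_r\{\mathcal L(g_r\log g_r)-(1+\log g_r)\mathcal Lg_r\}\,\mathrm d\gamma=Sa(r).$$
Likewise, the derivative of $\int f_rg_r\log f_r\,\mathrm d\gamma$ is $-Sb(r)$. Integrate in $r$ and apply Jensen's inequality under the probability measures $gP_tf\,\gamma/S$ and $fP_tg\,\gamma/S$. This gives
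$$\begin{aligned}\int_0^t(a+b)\,\mathrm dr&=\int\frac{gP_tf}{S}\log\frac{g}{P_tf}\,\mathrm d\gamma+\int\frac{fP_tg}{S}\log\frac{f}{P_tg}\,\mathrm d\gamma\\&\le\log\frac{\|g\|^2}{S}+\log\frac{\|f\|^2}{S}=2\psi.\end{aligned}\tag{15}$$

For positive $h$, the identity $\nabla P_uh=e^{-u}P_u\nabla h$ and the Cauchy–Schwarz inequality imply
$$|\nabla P_uh|^2/P_uh\le e^{-2u}P_u(|\nabla h|^2/h).$$
By the symmetry of $P_u$, it follows that $\tilde a(r)=e^{-2r}a(r)$ is nondecreasing and $\tilde b(r)=e^{2r}b(r)$ is nonincreasing. Chebyshev's integral inequality for similarly ordered functions yields
$$\int_0^ta\ge\frac{e^{2t}-1}{2t}\int_0^t\tilde a,\qquad\int_0^tb\ge\frac{1-e^{-2t}}{2t}\int_0^t\tilde b.$$
Combining these bounds with (15), the Cauchy–Schwarz inequality and (14), we get
$$\psi^2\ge\int_0^ta\int_0^tb\ge\frac{\sinh^2t}{t^2}\left\{\int_0^t(ab)^{1/2}\right\}^2\ge\psi'(t)^2\sinh^2t.$$
This is (13).

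Since $\tau'/\tau=1/\sinh t$, inequality (13) says that $\psi/\tau$ is nonincreasing and $\psi\tau$ is nondecreasing in $\tau\in(0,1)$. Replacing $g(x)$ by $g(-x)$ changes $\rho$ to $-\rho$ and $\tau$ to $1/\tau$, and so gives the same two properties on $(1,\infty)$. By continuity they hold on $(0,\infty)$. Hence the value of $\psi$ at $\rho_2$ is at least $\theta$ times its value at $\rho_1$, which is the assertion. $\square$

### A.3 Proofs of Theorems 1 and 3

Let $g_i$ be the indicator function of the random set $\{z:F_i(f_i(z,\mathcal E))>1-q\}$. With expectations taken over $\mathcal E$,
$$\bar C_{ij}(q;\rho)=\mathrm E\,S_\rho(g_i,g_j),\qquad\mathrm E\|g_i\|^2=q.$$
Taking expectations in (7) and applying Hölder's inequality proves the convexity in Theorem 1. Monotonicity follows from Mehler's expansion. The bounds follow from $\bar C_{ii}(q;1)=q$ and $\bar C_{ii}(q;0)=\mathrm E\|g_i\|^4\ge q^2$.

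In the same way, Proposition 2 and Hölder's inequality give $\bar C_{ij}(q;\rho_2)\le\bar C_{ij}(q;\rho_1)^\theta q^{1-\theta}$, which is (5).

If (5) held with an exponent $\theta'$, then $\kappa_{12}(\rho_2)-1\ge\theta'\{\kappa_{12}(\rho_1)-1\}$ in every model with finite tail orders. The model $(Z_1,Z_2)$ has $\kappa_{12}-1=\tau$, and the model $(Z_1,-Z_2)$ has $\kappa_{12}-1=1/\tau$. Together they force $\theta'\le\theta$. $\square$

### A.4 Proof of Theorem 2

We drop the index $i$ and write $K(\tau)=\kappa(\rho)$ for $0<\tau\le1$. Condition (3) says that $K$ is concave and nondecreasing, with values in $[1,2]$.

Let $J_\rho(u)$ be the probability that two standard normal variables with correlation $\rho\in[0,1)$ both exceed their upper $u$-quantile. Then
$$J_\rho(u)\le u^{1+\tau}\quad(0\le u\le1),\qquad J_\rho(u)=u^{1+\tau+o(1)}\quad(u\to0).\tag{16}$$
The first relation is Proposition 2 with $\rho_1=0$, and the second is the Gaussian tail order.

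*Necessity in (a).* By Theorem 1, $\log\bar C(q;\rho)/\log q$ satisfies (3) for every $q$. These properties pass to pointwise limits.

*Necessity in (b).* Let $k<\infty$, and let $\phi_\rho$ be the density of $(X,Y)$ on $\mathbb R^{2k}$. We have $\bar C(q;\rho)=\int h_q\phi_\rho$, where $h_q$ is the joint exceedance probability given the Gaussian arguments. It takes values in $[0,1]$ and does not depend on $\rho$.

Take $0\le\rho_1<\rho_2<1$ and $0<\omega<(1+\rho_1)/(1+\rho_2)$. By Hölder's inequality,
$$\bar C(q;\rho_2)\le\bar C(q;\rho_1)^\omega\left\{\int(\phi_{\rho_2}\phi_{\rho_1}^{-\omega})^{1/(1-\omega)}\right\}^{1-\omega}.$$
The integral is finite because $(1\pm\rho_2)^{-1}>\omega(1\pm\rho_1)^{-1}$ for both signs. Hence $\kappa(\rho_2)\ge\omega\kappa(\rho_1)$. Letting $\omega$ increase to its bound shows that $(1+\rho)\kappa(\rho)$ is nondecreasing.

*Necessity in (c).* Given $\mathcal E$, the exceedance set is an upper half-line of some Gaussian measure $\pi\in[0,1]$, with $\mathrm E\pi=q$. By (16) and the positivity of $J_\rho$ on $(0,1]$, for each $\epsilon>0$ there is $c>0$ such that $J_\rho(u)\ge cu^{1+\tau+\epsilon}$ on $[0,1]$. Jensen's inequality gives $\bar C(q;\rho)=\mathrm EJ_\rho(\pi)\ge cq^{1+\tau+\epsilon}$. Thus $K(\tau)\le1+\tau$.

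*Preparation for sufficiency.* Assume (3). Enumerate the rational points of $(0,1)$ as $\tau_1,\tau_2,\ldots$, and let $d_m+a_m\tau$ be the supporting line of $K$ at $\tau_m$ whose slope is the right derivative. Then $a_m\ge0$ and $d_m\ge K(0+)\ge1$. A concave nondecreasing function is continuous on $(0,1]$ and has locally bounded slopes there. Hence
$$K(\tau)=\inf_m(d_m+a_m\tau)\qquad(0<\tau\le1).\tag{17}$$

Let $\Phi$ be the standard normal distribution function, and put
$$\Lambda(z)=-\log\{1-\Phi(z)\},\qquad\Lambda^*(z)=-\log\{2\Phi(|z|)-1\},$$
with $\Lambda^*(0)=1$. Both functions transform a standard normal variable into a unit exponential one. The bivariate normal density is positive and continuous at the origin. Therefore the probability that $\Lambda^*\{Z(\boldsymbol s)\}>w$ at both locations is asymptotic to a positive multiple of $e^{-2w}$.

It suffices to construct a process $W$ with continuous margins such that, as $w\to\infty$,
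$$\Pr\{W(\boldsymbol s)>w\}=e^{-w+o(w)},\qquad\Pr\{W(\boldsymbol s_1)>w,\,W(\boldsymbol s_2)>w\}=e^{-K(\tau)w+o(w)}.\tag{18}$$

*Sufficiency in (a).* Let $\mathcal E$ be an enumeration $(R_l,M_l)_{l\ge1}$ of a Poisson process on $(0,\infty)\times\{1,2,\ldots\}$ whose intensity on the $m$-th half-line is $2^{-m}e^{(a_m-d_m)r}\,\mathrm dr$. Let $Z^{(0)},Z^{(1)},\ldots$ be independent copies of the Gaussian process. Call the point $l$ *active* at $\boldsymbol s$ if $\Lambda\{Z^{(l)}(\boldsymbol s)\}>a_{M_l}R_l$. With $\sup\emptyset=0$, set
$$W(\boldsymbol s)=\max\left[\Lambda^*\{Z^{(0)}(\boldsymbol s)\},\ \sup\{R_l:l\text{ is active at }\boldsymbol s\}\right].$$

By the marking theorem, the number of points with $R_l>w$ that are active at $\boldsymbol s$ is Poisson with mean
$$\mu_1(w)=\sum_m2^{-m}\int_w^\infty e^{-d_mr}\,\mathrm dr\le e^{-w}.$$
Thus $W(\boldsymbol s)$ has the continuous distribution function $(1-e^{-w})e^{-\mu_1(w)}$, $w\ge0$. Its survival function lies between $e^{-w}$ and $2e^{-w}$.

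The number of points with $R_l>w$ that are active at both locations is Poisson with mean
$$\mu_2(w)=\sum_m2^{-m}\int_w^\infty e^{(a_m-d_m)r}J_\rho(e^{-a_mr})\,\mathrm dr.$$
By (16), the $m$-th integral is at most $e^{-(d_m+a_m\tau)w}$, and for fixed $m$ it equals $e^{-(d_m+a_m\tau)w+o(w)}$. By (17), $\mu_2(w)=e^{-K(\tau)w+o(w)}$.

A joint exceedance occurs if such a point exists, or if the term $\Lambda^*$ exceeds $w$ at both locations. Any other joint exceedance needs two distinct points, or one point together with $\Lambda^*$. The probability of these last two cases is at most $\mu_1(w)^2+2\mu_1(w)e^{-w}\le3e^{-2w}$. For large $w$ and positive constants $c,C$, the joint exceedance probability therefore lies between
$$\max\{1-e^{-\mu_2(w)},\,ce^{-2w}\}\quad\text{and}\quad\mu_2(w)+Ce^{-2w}.$$
Since $K\le2$, this proves (18).

*Sufficiency in (b).* Here $K(\tau)/(1+\tau)$ is nonincreasing. Its right derivative at $\tau_m$ gives $a_m(1+\tau_m)\le d_m+a_m\tau_m$, so $c_m=d_m-a_m\ge0$.

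Let $\mathcal E_0,\mathcal E_1$ be independent unit exponential factors, and let $M=\lfloor\mathcal E_0/\log2\rfloor$. Then $\Pr(M=m)=2^{-m-1}$ for $m\ge0$. With $x/0=\infty$, define
$$W(\boldsymbol s)=\begin{cases}\Lambda^*\{Z(\boldsymbol s)\},&M=0,\\ \min\left[\mathcal E_1/c_M,\ \Lambda\{Z(\boldsymbol s)\}/a_M\right],&M\ge1.\end{cases}\tag{19}$$
Given $M=m\ge1$, the variable $W(\boldsymbol s)$ is exponential with rate $d_m\ge1$. Its unconditional survival function is thus continuous and lies between $e^{-w}/2$ and $e^{-w}$.

The joint exceedance probability given $M=m\ge1$ is $e^{-c_mw}J_\rho(e^{-a_mw})$. By (16), this is at most $e^{-(d_m+a_m\tau)w}$ and equals $e^{-(d_m+a_m\tau)w+o(w)}$. The case $M=0$ contributes a term of order $e^{-2w}$. Summing over $m$ and using (17) and $K\le2$ gives (18).

*Sufficiency in (c).* If $1\le K(\tau)\le1+\tau$, then $K(0+)=1$, and concavity gives
$$a_m\le\{K(\tau_m)-1\}/\tau_m\le1\le d_m.$$
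We can therefore use (19) with $\Lambda$ in place of $\Lambda^*$. This model is nondecreasing in $Z(\boldsymbol s)$, and the same calculation gives the tail order $\min\{1+\tau,K(\tau)\}=K(\tau)$. $\square$

### A.5 Proof of Theorem 4

*Necessity.* We use the standard subsequence argument of large deviation theory. Put $q=e^{-\ell}$. Let $h_\ell(x,y)$ be the probability, over $\mathcal E$, of a joint exceedance when the Gaussian arguments are $(2\ell)^{1/2}x$ and $(2\ell)^{1/2}y$. Let $\mu_\ell$ be the measure on $\mathbb R^{2k}$ with density $h_\ell\le1$. Then
$$\bar C_{12}(q;\rho)=(\ell/\pi)^k(1-\rho^2)^{-k/2}\int e^{-\ell Q_\rho}\,\mathrm d\mu_\ell.$$
Choose a sequence $\ell\to\infty$ along which $-\ell^{-1}\log\mu_\ell(B)$ has a limit $c(B)\in[0,\infty]$ for every open ball $B$ with rational centre and radius. For $z=(x,y)$, let $c(z)=\sup_{B\ni z}c(B)$. This function does not depend on $\rho$.

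Restricting the integral to small balls around $z$ shows that $\kappa(\rho)\le c(z)+Q_\rho(z)$. For the reverse bound, take a real number $A<\inf_z\{c(z)+Q_\rho(z)\}$. Each point lies in a rational ball with $c(B)+\inf_BQ_\rho>A$. Finitely many of these balls cover the compact set $\{Q_\rho\le A\}$. For $\ell\ge1$, the complement of this set contributes at most $e^{-(\ell-1)A}\int e^{-Q_\rho(z)}\,\mathrm dz$ to the integral. Hence $\kappa(\rho)\ge A$. This proves (6) with $\mathcal A=\{(z,c(z)):c(z)<\infty\}$, which is nonempty because $\kappa$ is finite.

It remains to check the constraint on $\mathcal A$. We have $h_\ell(x,y)\le h_{1,\ell}(x)$, where $h_{1,\ell}$ is the corresponding probability for the first variable alone, and
$$(\ell/\pi)^{k/2}\int e^{-\ell|x|^2}h_{1,\ell}(x)\,\mathrm dx=e^{-\ell}.$$
It follows that $c(B)\ge1-\sup_B|x|^2$, and so $c(x,y)\ge1-|x|^2$. The same argument applies to $y$.

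*Sufficiency.* Let $(x_m,y_m,c_m)_{m\ge1}$ be a dense sequence in $\mathcal A$. It gives the same infimum in (6). Take a discrete factor that equals $(m,n)$ with probability $2^{-m-2}n^{-2}e^{-c_mn}$, for $m,n\ge1$. These probabilities sum to less than $1/2$. Divide the remaining mass equally between two further states, $+$ and $-$.

Let $\mathcal E_0$ be an independent unit exponential factor. In the states $\pm$, put $(W_1,W_2)=\pm(\mathcal E_0,-\mathcal E_0)$. In the state $(m,n)$, put
$$W_1(\boldsymbol s)=n\,\mathbf 1\{|\mathbf Z_1(\boldsymbol s)-(2n)^{1/2}x_m|\le1\}-e^{-\mathcal E_0},$$
and define $W_2(\boldsymbol s)$ in the same way from $\mathbf Z_2(\boldsymbol s)$ and $y_m$. Both margins are continuous.

Fix $\rho$ and $\epsilon\in(0,1)$. A positive definite quadratic form $Q$ satisfies $|Q(z+e)-Q(z)|\le\epsilon Q(z)+C$ for all $z$ and all $|e|\le2$. Hence, in the state $(m,n)$, the probability that both indicators equal one lies between
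$$C^{-1}e^{-(1+\epsilon)nQ_\rho(x_m,y_m)}\quad\text{and}\quad Ce^{-(1-\epsilon)nQ_\rho(x_m,y_m)}.$$
The two separate probabilities are at most $Ce^{-(1-\epsilon)n|x_m|^2}$ and $Ce^{-(1-\epsilon)n|y_m|^2}$. None of the constants depends on $m$ or $n$.

In the state $(m,n)$, an exceedance of $w>0$ requires $n>w$ and an indicator equal to one. The constraint on $\mathcal A$ therefore gives
$$e^{-w}/4\le\Pr(W_i>w)\le Ce^{-(1-\epsilon)w},$$
where the lower bound comes from the states $\pm$. Since $\epsilon$ is arbitrary, both upper $q$-quantiles are $\{1+o(1)\}\log(1/q)$.

The states $\pm$ produce no joint exceedance. Summing over $m$ and $n>w$ bounds the joint exceedance probability above by $Ce^{-(1-\epsilon)\kappa(\rho)w}$. For any fixed $m$, the single state with $n=\lceil w\rceil+1$ bounds it below by
$$\exp[-(1+\epsilon)\{c_m+Q_\rho(x_m,y_m)\}w+o(w)].$$
The probability that both variables exceed $w$ is thus $e^{-\kappa(\rho)w+o(w)}$. Applying this at the smaller and at the larger of the two quantiles gives $\kappa_{12}=\kappa$. $\square$
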